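# The price of warping in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, under $\mathbb L^p$ risk with $1<p<\infty$, of a function observed in Gaussian white noise of known amplitude $g$, where $g,1/g\in\mathbb L^2$. A warped procedure makes the noise homogeneous by a time change, then applies a rule that does not depend on $g$. Warped hard thresholding is known to attain the rate $(\ln n/n)^{sp/(2s+1)}$ under a Muckenhoupt condition. We work on the weighted Besov spaces of smoothness $s$ and integrability $p$ defined by the warped wavelet coefficients. There, an adaptive warped procedure can dispense with the logarithm or with the condition, but not with both.

First, we weaken the condition to $\int g^{-2}|\ln g|^\gamma<\infty$. The logarithm can then be removed if and only if $\gamma\ge p$. For bounded $g$ the threshold is $p/2$, and below it the optimal factor is $(\ln n)^{s(p-2\gamma)/(2s+1)}$. Second, we let the doubling constant at scale $2^{-j}$ grow like $e^{d(j)}$, with $d$ nondecreasing and $d(x)/x$ nonincreasing. For warped procedures that adapt to the radius of the ball, the optimal factor is $d(\ln n)^{sp/(2s+1)}$.

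**Keywords:** Adaptive estimation, lower bounds, maxisets, warped bases, weighted Besov spaces, Muckenhoupt weights.

**AMS:** 62G05, 62G20, 62C20, 42C40.

## 1 Introduction

Warping is a simple way to handle a noise whose intensity varies in space. Suppose that we observe

$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,g(t)\,dB_t,\qquad t\in[0,1],\tag{1}$$

where $B$ is a Brownian motion and $g>0$ is known, with $g,1/g\in\mathbb L^2$. After rescaling $n$, we may assume $\int g^{-2}=1$. The time change $G(x)=\int_0^xg^{-2}$ turns (1) into a homogeneous white noise model. Any rule designed for that model can be applied and carried back, and we call the result a *warped procedure*. The function $g$ survives only in the loss, through the weight $w=g^2\circ G^{-1}$.

Warped wavelet thresholding was introduced for regression by Kerkyacharian and Picard (2004). Chesneau (2004) studied it in the model (1), with $w$ in the Muckenhoupt class $\mathcal A_p$. He identified its maxiset (his Theorem 6.1) and deduced the rate $(\ln n/n)^{sp/(2s+1)}$ over weighted Besov spaces (his Proposition 7.2). Logarithmic factors remain in Chesneau (2007a) and Pham Ngoc (2009).

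For weights bounded above and below, global or block thresholding removes the logarithm. See Kerkyacharian, Picard and Tribouley (1996), Hall, Kerkyacharian and Picard (1999), Cai (1999) and Chesneau (2007b). It also disappears when the loss is modified so as to cancel the weight, as in Chagny (2013). One might therefore expect a better rule to remove both the logarithm and the Muckenhoupt condition.

We show that this is impossible on the Besov spaces of the warped basis, and we compute the trade-off. A Muckenhoupt weight is rarely very small, and it is doubling. The paper has two parts, each of which keeps a weak form of one of these properties.

In the first part, we assume $\int|\ln w|^\gamma<\infty$. We construct a warped procedure which loses an explicit power of $\ln n$, possibly zero (see Theorem 4.1 below). We then consider Chesneau's example $g(x)\propto x^{-\sigma/2}$, $0\le\sigma<1$. When the power is positive, any warped procedure that improves on it there stops adapting: for some other admissible $g$, it cannot exceed the exponent $sp/(2s+1)$ at a function of infinite weighted smoothness (see Theorem 4.2 below). In the second part, we allow the doubling constant of $w$ to grow at fine scales. For procedures that adapt to the radius, we again obtain matching bounds (see Theorems 5.1 and 5.2 below).

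Logarithmic costs of adaptation are known for pointwise risk (Lepski (1990), Brown and Low (1996)), for shrinking neighbourhoods (Cai and Low (2005)) and for term-by-term rules (Cai (2008)). In contrast, adapting to all unweighted $\mathbb L^p$ losses at once costs nothing on Hölder balls (Schmidt-Hieber (2015)). Here the risk is global and the rule is arbitrary. We use the two-point inequality of Brown and Low, in the following way. Coefficients of moderate size are placed at random in a short interval. If $w$ is heavy there, they must be detected. If $w$ is tiny exactly on their supports, false detections between them are too expensive. A warped procedure sees the same data in both cases.

The lower bounds concern warped procedures and spaces defined by coefficients. Section 6 shows that neither restriction can simply be dropped.

## 2 Warped procedures and weighted Besov spaces

Throughout, $1<p<\infty$, $p\le\vartheta\le\infty$, $s>0$ and $\alpha=2s/(2s+1)$.

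### 2.1 Warped procedures

A *profile* is a positive function $g\in\mathbb L^2([0,1])$ with $\int g^{-2}=1$. Its weight $w=(G^{-1})'$ is a positive probability density, and $\int w^2=\int g^2$. Conversely, every positive density $w\in\mathbb L^2$ comes from a profile, given by $G^{-1}(u)=\int_0^uw$ and $g^2=w\circ G$. We write $w(E)=\int_Ew$, and $|E|$ for the Lebesgue measure.

Once $g$ is given, we identify $f$ with $F=f\circ G^{-1}$, which is assumed integrable. The process $Z_u=\int_0^{G^{-1}(u)}g^{-2}\,dY$ satisfies

$$dZ_u=F(u)\,du+n^{-1/2}\,dW_u,$$

where $W$ is a Brownian motion. For given $F$, its law does not depend on $g$.

**Definition 2.1.** A *warped procedure* is a sequence of jointly measurable functions $\hat F_n(Z,u)$ that do not depend on $g$. It estimates $f$ by $\hat F_n\circ G$, with risk

$$\mathcal R_n(g,F)=\mathbb E\|\hat F_n\circ G-f\|_p^p=\mathbb E\int_0^1|\hat F_n-F|^p\,w .$$

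Its *maxiset* for the profile $g$ and the rate $r_n$ is the set of $F$ such that $\mathcal R_n(g,F)=O(r_n)$.

For $0\le\sigma<1$ and $b=1/(1+\sigma)$, we set $g_\sigma(x)=\sqrt b\,x^{-\sigma/2}$. Its weight $w(u)=bu^{b-1}$ belongs to $\mathcal A_p$ and satisfies $w(E)\le|E|^b$.

### 2.2 Wavelet bases and weighted Besov spaces

We fix an orthonormal wavelet basis of $[0,1]$, either that of Haar or one of Cohen, Daubechies and Vial (1993). It consists of scaling functions at a level $j_0\ge1$ and of wavelets $\psi_{jk}$, $j\ge j_0$, $0\le k<2^j$. These have mean zero and satisfy $\|\psi_{jk}\|_\infty\le C2^{j/2}$. For a fixed integer $L\ge1$, the support of $\psi_{jk}$ lies in

$$I_{jk}=[(k-L)2^{-j},(k+L)2^{-j}]\cap[0,1].$$

The expansion of an integrable function, summed level by level, converges in $\mathbb L^1$. We put

$$\beta_{jk}=\int F\psi_{jk},\qquad \mu_{jk}=w(I_{jk}),\qquad \mu_j(A)=\sum_{k\in A}\mu_{jk},\qquad \|x\|_{(j)}^p=\sum_k\mu_{jk}|x_k|^p .$$

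Almost every point lies in at most $2L$ intervals of level $j$. With the Cauchy–Schwarz inequality, this gives

$$1\le\sum_k\mu_{jk}\le2L,\qquad 2^j\sum_k\mu_{jk}^2\le4L^2\|w\|_2^2 .\tag{2}$$

**Definition 2.2.** The ball $\mathcal B^s_\vartheta(g,R)$ is the set of integrable $F$ such that

$$\Big(\sum_k\mu_{jk}\,|2^{j/2}\beta_{jk}|^\vartheta\Big)^{1/\vartheta}\le R\,2^{-js}\qquad\text{for all } j\ge j_0,$$

with a maximum over $k$ if $\vartheta=\infty$. The space $\mathcal B^s_\vartheta(g)$ is the union of these balls.

Suppose $w\in\mathcal A_p$. Then $\mathcal B^s_p(g)$ is the space of functions whose warped expansion, cut at level $j$, has $\mathbb L^p$ error $O(2^{-js})$. With enough vanishing moments, it contains the spaces defined by differences in Chesneau's Proposition 7.2. These facts, from Kerkyacharian and Picard (2004), serve here only for comparison. For $g\equiv1$ we recover the usual Besov bodies, whose minimax rate is $n^{-\alpha p/2}$.

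**Notations.** We take $n\ge\max(3,2^{j_0})$ and set

$$z_{jk}=\sqrt n\int\psi_{jk}\,dZ=\theta_{jk}+\varepsilon_{jk},\qquad \theta_{jk}=\sqrt n\,\beta_{jk},$$

where the $\varepsilon_{jk}$ are i.i.d. $\mathcal N(0,1)$. We also write

$$J=\lfloor\log_2n\rfloor,\qquad T_j=R\sqrt n\,2^{-j(s+1/2)},\qquad \rho_n(R)=R^{1-\alpha}n^{-\alpha/2}.$$

The ball is thus described by $(\sum_k\mu_{jk}|\theta_{jk}|^\vartheta)^{1/\vartheta}\le T_j$, which implies $\|\theta_j\|_{(j)}\le CT_j$. Radii range over $n^{-1/2}\le R\le R_0$, with $R_0\ge 1$ arbitrary but fixed. The constants $c,C>0$ may depend on the basis, the profile and the fixed parameters, but never on $n$, $j$, $R$ or $F$.

## 3 Two key lemmas

### 3.1 Keep-or-kill procedures

Our estimators keep the empirical scaling coefficients and discard the levels above $J$. At each level $j_0\le j\le J$, they keep the empirical coefficients $n^{-1/2}z_{jk}$ whose index lies in a random set $S_j$. Define $e_j\ge0$ by

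$$e_j^p=\mathbb E\sum_k\mu_{jk}\,|z_{jk}\mathbf 1_{k\in S_j}-\theta_{jk}|^p .$$

**Lemma 3.1.** *(a) If $F\in\mathcal B^s_\vartheta(g,R)$, then*
$$\mathcal R_n(g,F)^{1/p}\le C\rho_n(R)+C\sum_{j=j_0}^J\sqrt{2^j/n}\;e_j .$$

*(b) Let $a\ge0$ be such that $\chi=\alpha-a\big(\frac1p-\frac{1-\alpha}\vartheta\big)\ge0$. If $1\le\lambda_{j_0}\le\dots\le\lambda_J$, then*
$$\sum_{j=j_0}^J\sqrt{2^j/n}\;\lambda_j^{-a/p}\min\big(T_j\lambda_j^{a/\vartheta},\lambda_j\big)\le C\rho_n(R)\,\lambda_J^\chi .$$

*Proof.* (a) Bounded overlap gives $\|\sum_kx_k\psi_{jk}\circ G\|_p\le C2^{j/2}\|x\|_{(j)}$. Apply Minkowski's inequality over the levels. The scaling coefficients contribute at most $Cn^{-1/2}$, and the levels above $J$ at most $CRn^{-s}$. Both are bounded by $C\rho_n(R)$.

(b) With $X_j=T_j\lambda_j^{a/\vartheta-1}$, the $j$-th term equals $\rho_n(R)\lambda_j^\chi\min(X_j^\alpha,X_j^{\alpha-1})$. The condition $\chi\ge0$ forces $a\le p\le\vartheta$, so $X_{j+1}\le2^{-1/2}X_j$. The minima therefore have a bounded sum. $\square$

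### 3.2 Missed and false detections

Fix $\sigma\in[0,1)$ and $b=1/(1+\sigma)$. Given $n$, $\lambda\ge1$ and $0<\eta\le1/4$, let $j$ be the largest integer for which $h=\lambda\sqrt{2^j/n}$ satisfies

$$h\,\eta^{b/\vartheta}\le2^{-js}.\tag{3}$$

Then

$$h\asymp n^{-\alpha/2}\lambda^\alpha\eta^{-b(1-\alpha)/\vartheta}.\tag{4}$$

We call $(n,\lambda,\eta)$ *admissible* if

$$\max\Big(j_0,\frac{\ln n}{2s+1}\Big)\le j\le J,\qquad h\le1,\qquad \eta2^j\ge12L .$$

If $\lambda$ and $1/\eta$ are bounded by powers of $\ln n$, then $j\sim(\log_2n)/(2s+1)$, and the triple is admissible for large $n$.

Let $K$ be the set of multiples $k$ of $4L$ such that $I_{jk}\subset(\eta,2\eta)$. These intervals are disjoint, and $\#K\ge\eta2^j/(8L)$. For $\xi\in\{0,1\}^K$, put

$$H_\xi=\frac\lambda{\sqrt n}\sum_{k\in K}\xi_k\psi_{jk}.$$

We have $\|H_\xi\|_\infty\le C$, and (3) gives $H_\xi\in\mathcal B^s_\vartheta(g_\sigma,1)$.

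**Lemma 3.2.** *Consider a warped procedure, an admissible triple, and a bounded function $F_*$ vanishing on $(\eta,2\eta)$. Put $F_\xi=F_*+H_\xi$. There are numbers $M(\xi),\Psi(\xi)\in[0,1]$, continuous in $F_*$ for the $\mathbb L^2$ norm, such that:*

1. *$\mathcal R_n(g_\sigma,F_\xi)\ge c\,h^p\eta^b\,M(\xi)$;*
2. *$\mathcal R_n(g,F_\xi)\ge c\,h^p\eta\,e^{-\lambda^2}\Psi(\xi)$ for every profile $g$ such that $w\ge1$ on the intervals $I_{jk}$ with $k\in K$, $\xi_k=0$;*
3. *the averages over $\xi$ satisfy $\overline\Psi\ge\frac12-2\overline M$.*

*The constant $c$ depends only on $p$, $\sigma$ and the basis.*

*Proof.* For $k\in K$, set $\hat\xi_k=1$ if $\|\hat F_n\|_{\mathbb L^p(I_{jk})}>\frac12\lambda n^{-1/2}\|\psi_{jk}\|_p$, and $\hat\xi_k=0$ otherwise. From $1\le\|\psi_{jk}\|_p\|\psi_{jk}\|_{p/(p-1)}$ we get $\|\psi_{jk}\|_p\ge c2^{j(1/2-1/p)}$. Hence

$$\hat\xi_k\ne\xi_k\ \Longrightarrow\ \int_{I_{jk}}|\hat F_n-F_\xi|^p\ge c\,h^p2^{-j}.\tag{5}$$

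Let $\mathbb P_\xi$ be the law of $Z$ under $F_\xi$, and let $\xi^{(k)}$ be $\xi$ with its $k$-th entry flipped. Define

$$M(\xi)=\frac1{\#K}\sum_{k:\,\xi_k=1}\mathbb P_\xi(\hat\xi_k=0),\qquad \Psi(\xi)=\frac1{\#K}\sum_{k:\,\xi_k=0}\mathbb P_{\xi^{(k)}}(\hat\xi_k=1)^2 .$$

These are continuous in $F_*$, since the law of $Z$ is continuous in total variation. Property 1 follows from (5), because the weight of $g_\sigma$ is at least $c\eta^{b-1}$ on $(\eta,2\eta)$.

The likelihood ratio $d\mathbb P_{\xi^{(k)}}/d\mathbb P_\xi$ has second moment $e^{\lambda^2}$. By Cauchy–Schwarz,
$$\mathbb P_{\xi^{(k)}}(\hat\xi_k=1)^2\le e^{\lambda^2}\,\mathbb P_\xi(\hat\xi_k=1).$$
Together with (5), this gives property 2. For property 3, use $x^2\ge1-2(1-x)$ and the invariance of the uniform law under flips. $\square$

We shall use sequences of admissible triples $(n_i,\lambda_i,\eta_i)$, $i\ge1$, with $\eta_{i+1}\le\eta_i/4$ and strictly increasing levels $j_i$. Objects attached to the $i$-th triple carry the index $i$.

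Given vectors $\xi^i\in\{0,1\}^{K_i}$ and numbers $\omega_i\in(0,1]$, call $I_{j_ik}$ *light* if $\xi^i_k=1$. Define

$$\tilde w=\omega_i\ \text{ on the light intervals of level } j_i,\qquad \tilde w=1\ \text{ elsewhere},\qquad w=\tilde w\Big/\!\int\tilde w .\tag{6}$$

Since $\sum_i\eta_i\le1/3$, we have $\tilde w\le w\le2\tilde w$. So $w$ defines a bounded profile, to which property 2 applies for every $i$.

## 4 First idea: integrability of $\ln g$

### 4.1 The estimator and the main theorems

For $\gamma\ge0$ and $1/2\le b\le1$, consider the conditions

$$(\mathcal I_\gamma)\quad\int_0^1|\ln w|^\gamma=2^\gamma\int_0^1\frac{|\ln g|^\gamma}{g^2}<\infty,$$

$$(\mathcal U_b)\quad w(E)\le C|E|^b\ \text{ for all measurable } E .$$

Every profile satisfies $(\mathcal I_0)$ and $(\mathcal U_{1/2})$, and bounded profiles satisfy $(\mathcal U_1)$. If $w\in\mathcal A_p$, then $w^{-1/(p-1)}$ is integrable, so $(\mathcal I_\gamma)$ holds for every $\gamma$.

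For $\gamma>0$, let $\hat F^\gamma$ be the keep-or-kill procedure with $S_j=\{k:|z_{jk}|>\hat\lambda_j\}$, where

$$\hat\pi_j=2^{-j}\sum_k\big(1-\sqrt2\,e^{-z_{jk}^2/2}\big),\qquad \delta_j=(64pj)^{-\gamma},\qquad \hat\lambda_j=\max(\delta_j,\hat\pi_j,\dots,\hat\pi_J)^{-1/(2\gamma)}.\tag{7}$$

For $\gamma=0$, take $\hat\lambda_j=\sqrt{64pj}$, which is ordinary hard thresholding.

The statistic $\hat\pi_j$ estimates a smoothed proportion of nonzero coefficients, in the spirit of Jin (2008). Thresholds tuned to the sparsity of a level appear, for instance, in Johnstone and Silverman (2005). Ours grow like a power of the inverse proportion. Define

$$\nu=\frac{\alpha p}2-\gamma b\Big(1-\frac{(1-\alpha)p}{\vartheta}\Big),\qquad \nu_+=\max(\nu,0).$$

For $\vartheta=p$, this reads $\nu=\alpha(p/2-\gamma b)$.

**Theorem 4.1.** *If the profile $g$ satisfies $(\mathcal I_\gamma)$ and $(\mathcal U_b)$, then the risk of $\hat F^\gamma$ satisfies*

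$$\sup_{F\in\mathcal B^s_\vartheta(g,R)}\mathcal R_n(g,F)\le C\,\rho_n(R)^p\,(\ln n)^{\nu_+}.$$

**Theorem 4.2.** *Let $0\le\sigma<1$ and $b=1/(1+\sigma)$. Assume $\nu>0$, and let $0<\ell_n=o((\ln n)^\nu)$. Consider any warped procedure whose maxiset, for the profile $g_\sigma$ and the rate $\ell_nn^{-\alpha p/2}$, contains $\mathcal B^s_\vartheta(g_\sigma)$.*

*Then there are a bounded profile $g$ satisfying $(\mathcal I_\gamma)$ and a bounded function $F$, belonging to $\mathcal B^{s'}_{\vartheta'}(g)$ for all $s'>0$ and $p\le\vartheta'<\infty$, such that*

$$\limsup_{n\to\infty}\ n^{\alpha p/2+\epsilon}\,\mathcal R_n(g,F)=\infty\qquad\text{for every }\epsilon>0 .$$

**Remark 4.1.** Both profiles in Theorem 4.2 satisfy the assumptions of Theorem 4.1. At this pair $(g,F)$, the risk of $\hat F^\gamma$ is $O(n^{-p/2+\epsilon})$ for every $\epsilon>0$. Any gain in order over $(\ln n)^\nu$ thus costs a power of $n$ elsewhere in the same family. In this sense, $(\ln n)^{\nu_+}$ is the exact price for $1/2<b\le1$.

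### 4.2 Proof of Theorem 4.1

#### 4.2.1 Concentration of the thresholds

A Gaussian integral gives

$$\pi_j:=\mathbb E\hat\pi_j=2^{-j}\sum_k\big(1-e^{-\theta_{jk}^2/4}\big).$$

Define $\lambda_j$ as in (7), with $\pi_i$ in place of $\hat\pi_i$. The sequence $(\lambda_j)$ is nondecreasing, and $1\le\lambda_j\le\sqrt{64pj}$.

Let $\Omega_j=\{\lambda_j/2\le\hat\lambda_j\le2\lambda_j\}$. For $\gamma=0$ we take $\lambda_j=\hat\lambda_j$, so this event is sure. For $\gamma>0$, it holds as soon as $|\hat\pi_i-\pi_i|\le(1-4^{-\gamma})\delta_j$ for all $j\le i\le J$. By Hoeffding's inequality,

$$\mathbb P(\Omega_j^c)\le\sum_{i\ge j}2\exp(-c2^ij^{-2\gamma})\le C2^{-4jp}.$$

The error $|z_{jk}\mathbf 1_{k\in S_j}-\theta_{jk}|$ never exceeds $\hat\lambda_j+|\varepsilon_{jk}|$. On $\Omega_j$ there are two cases.

- If $|\varepsilon_{jk}|>\lambda_j/4$, the error is at most $9|\varepsilon_{jk}|$.
- If $|\varepsilon_{jk}|\le\lambda_j/4$, a kept coefficient has $|\theta_{jk}|\ge\lambda_j/4$ and a killed one has $|\theta_{jk}|\le3\lambda_j$. The error is then at most $3(|\theta_{jk}|\wedge\lambda_j)$.

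We apply Cauchy–Schwarz on $\Omega_j^c$, where $\hat\lambda_j\le\sqrt{64pj}$ still holds, and on $\{|\varepsilon_{jk}|>\lambda_j/4\}$. This yields

$$e_j^p\le C\,\big\||\theta_j|\wedge\lambda_j\big\|_{(j)}^p+Ce^{-\lambda_j^2/64}+C2^{-jp}.\tag{8}$$

#### 4.2.2 Cost of false detections

If $\lambda_j^2=64pj$, the middle term of (8) is at most $C2^{-jp}$. Otherwise $\gamma>0$ and $\lambda_j^{-2\gamma}=\pi_i$ for some $j\le i\le J$. We claim that in this case

$$e^{-\lambda_j^2/64}\le C\,\big\||\theta_i|\wedge1\big\|_{(i)}^p.\tag{9}$$

Let $A=\{k:\theta_{ik}^2\ge2\pi_i\}$, and let $E$ be the union of the cells $[k2^{-i},(k+1)2^{-i}]$, $k\in A$. Since $1-e^{-x}\le x\wedge1$, we have $\pi_i\le|E|+\pi_i/2$. Hence $|E|\ge\pi_i/2$.

By $(\mathcal I_\gamma)$, the measure of $\{w<e^{-t}\}$ is $o(t^{-\gamma})$. So there is $x_0$ such that

$$\big|\{w<e^{-x^2/128}\}\big|\le x^{-2\gamma}/4\qquad\text{for }x\ge x_0.$$

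Taking $x=\max(\lambda_j,x_0)$, we get $\mu_i(A)\ge w(E)\ge c\,\pi_ie^{-\lambda_j^2/128}$. Therefore

$$\big\||\theta_i|\wedge1\big\|_{(i)}^p\ge\pi_i^{p/2}\mu_i(A)\ge c\,\lambda_j^{-\gamma(p+2)}e^{-\lambda_j^2/128}\ge c\,e^{-\lambda_j^2/64},$$

which is (9). Since $\sum_{j\le i}2^{j/2}\le C2^{i/2}$ and $\lambda_i\ge1$, inequalities (8) and (9) give

$$\sum_{j=j_0}^J\sqrt{2^j/n}\;e_j\le Cn^{-1/2}+C\sum_{j=j_0}^J\sqrt{2^j/n}\;\big\||\theta_j|\wedge\lambda_j\big\|_{(j)}.\tag{10}$$

#### 4.2.3 Cost of missed detections

In Lemma 3.1(b), $\chi$ equals $\alpha$ for $a=0$ and $2\nu/p$ for $a=2\gamma b$. Choose $a\in[0,2\gamma b]$ such that $\chi=2\nu_+/p$.

The set $A'=\{k:|\theta_{jk}|>1\}$ satisfies $2^{-j}\#A'\le5\pi_j\le5\lambda_j^{-2\gamma}$. By $(\mathcal U_b)$ and bounded overlap,
$$\mu_j(A')\le C\lambda_j^{-2\gamma b}\le C\lambda_j^{-a}.$$
Hölder's inequality, applied on the complement of $A'$ and on $A'$, now gives

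$$\big\||\theta_j|\wedge\lambda_j\big\|_{(j)}\le C\min(T_j,1)+C\lambda_j^{-a/p}\min\big(T_j\lambda_j^{a/\vartheta},\lambda_j\big).$$

Apply Lemma 3.1(b) to the constant sequence $1$ and to $(\lambda_j)$. The right side of (10) is then at most $C\rho_n(R)(\ln n)^{\nu_+/p}$, and Lemma 3.1(a) concludes the proof. $\square$

### 4.3 Proof of Theorem 4.2

#### 4.3.1 Choice of the functions

Take

$$\lambda_i^2=2^{-i}\ln n_i,\qquad \eta_i=4^{-i}(\ln n_i)^{-\gamma},\qquad \omega_i=n_i^{-i}.$$

For fixed $i$, (4) shows that $h_i^p\eta_i^b$ is of order $n_i^{-\alpha p/2}(\ln n_i)^\nu$ as $n_i\to\infty$. We can thus choose $n_1<n_2<\cdots$ so that the triples are admissible, the levels $j_i$ increase strictly, $\ln n_i\ge4^i$, and

$$h_i^p\eta_i^b\ge i\,\ell_{n_i}n_i^{-\alpha p/2}.\tag{11}$$

For $\xi=(\xi^i)_{i\ge1}$, put $F_\xi=\sum_iH_{\xi^i}$. The summands have disjoint supports and distinct levels. So $F_\xi$ is bounded and belongs to $\mathcal B^s_\vartheta(g_\sigma,1)$.

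Apply Lemma 3.2 to the $i$-th triple, with $F_*=\sum_{l\ne i}H_{\xi^l}$. This gives measurable functions $M_i(\xi)$ and $\Psi_i(\xi)$. By the assumption on the maxiset, property 1 and (11), we have $M_i(\xi)\to0$ for every $\xi$.

Now draw all the entries of $\xi$ by independent fair coins. Dominated convergence gives $\mathbb EM_i\to0$. By property 3 and Fatou's lemma applied to $1-\Psi_i$,

$$\mathbb E\limsup_i\Psi_i\ge\limsup_i\mathbb E\Psi_i\ge\tfrac12 .$$

We may therefore fix $\xi$ such that $\Psi_i(\xi)\ge1/4$ for infinitely many $i$. Set $F=F_\xi$.

#### 4.3.2 Choice of the profile

Let $g$ be the bounded profile defined by (6). It satisfies $(\mathcal I_\gamma)$, because
$$\sum_i\eta_i|\ln\omega_i|^\gamma=\sum_i4^{-i}i^\gamma<\infty.$$
Every nonzero coefficient of $F$ corresponds to a light interval. For $\vartheta'<\infty$, it follows that

$$\Big(\sum_k\mu_{j_ik}|2^{j_i/2}\beta_{j_ik}|^{\vartheta'}\Big)^{1/\vartheta'}\le h_i(2\omega_i)^{1/\vartheta'}\le2\cdot2^{-ij_i/\vartheta'}.$$

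Hence $F\in\mathcal B^{s'}_{\vartheta'}(g)$ for every $s'$.

Finally, $h_i\ge cn_i^{-\alpha/2}$ by (4), and $\eta_i\ge(\ln n_i)^{-\gamma-1}$. For infinitely many $i$, property 2 gives

$$\mathcal R_{n_i}(g,F)\ge c\,n_i^{-\alpha p/2-2^{-i}}(\ln n_i)^{-\gamma-1}.$$

This proves the theorem. $\square$

## 5 Second idea: growth of the doubling constant

### 5.1 The estimator and the main theorems

Let $d:[1,\infty)\to[1,\infty)$ be nondecreasing, with $d(x)/x$ nonincreasing. Then $d$ is subadditive and $d(x)\le d(1)x$. We say that $g$ satisfies $(\mathcal D_d)$ if, for some $C_g\ge1$,

$$w(I)\le C_g\,e^{d(j)}\,w(I')$$

for all $j\ge1$ and all adjacent dyadic intervals $I,I'\subset[0,1]$ of length $2^{-j}$. For bounded $d$ this is the doubling condition, which every Muckenhoupt weight satisfies (see Stein (1993)).

For $0\le m\le j$, let $Q_m(k)$ be the dyadic block of $2^m$ indices that contains $k$. Put $\tau_j^2=\kappa\,d(j)$. We define $\tilde F^d$ as the keep-or-kill procedure with

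$$S_j=\Big\{k:\ \min_{0\le m\le j}\ 2^{-m}\sum_{l\in Q_m(k)}|z_{jl}|^{2p}>\tau_j^{2p}\Big\}.$$

The constant $\kappa=\kappa(p,L)$ is chosen so that

$$\sqrt\kappa\ge4\big(\mathbb E|\varepsilon_{jk}|^{2p}\big)^{1/(2p)},\qquad \kappa\,2^{(m-1)/p}\ge128(m+L)\quad\text{for all }m\ge1.\tag{12}$$

This is block thresholding with all dyadic block lengths at once. The minimum is a discrete version of the minimal function of Cruz-Uribe and Neugebauer (1995).

**Theorem 5.1.** *If the profile $g$ satisfies $(\mathcal D_d)$, then the risk of $\tilde F^d$ satisfies*

$$\sup_{F\in\mathcal B^s_\vartheta(g,R)}\mathcal R_n(g,F)\le C\,\rho_n(R)^p\,d(\ln n)^{\alpha p/2}.$$

**Theorem 5.2.** *Let $d$ be unbounded, $\vartheta<\infty$ and $0<\ell_n=o\big(d(\ln n)^{\alpha p/2}\big)$. For every warped procedure, there is a bounded profile $g$ satisfying $(\mathcal D_d)$ such that*

$$\limsup_{n\to\infty}\ \sup_{n^{-1/2}\le R\le1}\ \sup_{F\in\mathcal B^s_\vartheta(g,R)}\frac{\mathcal R_n(g,F)}{\ell_n\,\rho_n(R)^p}=\infty .$$

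For $\vartheta<\infty$, adaptation to the radius over the family $(\mathcal D_d)$ is therefore free of cost if and only if $d$ is bounded.

### 5.2 Proof of Theorem 5.1

#### 5.2.1 Killed coefficients

The complement of $S_j$ is the disjoint union of the maximal dyadic blocks on which the mean of $|z_{jl}|^{2p}$ is at most $\tau_j^{2p}$. Thus $2^{-j}\sum_{k\notin S_j}|z_{jk}|^{2p}\le\tau_j^{2p}$, and consequently
$$\mathbb E\,2^{-j}\sum_{k\notin S_j}|\theta_{jk}|^{2p}\le C\tau_j^{2p}.$$
Using Cauchy–Schwarz, (2) and the bound $\|\theta_j\|_{(j)}\le CT_j$, we obtain

$$\mathbb E\sum_{k\notin S_j}\mu_{jk}|\theta_{jk}|^p\le C\min(T_j,\tau_j)^p.\tag{13}$$

#### 5.2.2 Kept coefficients

Let $A=\{l:|\theta_{jl}|>\tau_j/2\}$ and $A_m=\bigcup_{l\in A}Q_m(l)$. Let $A_{j+1}$ be the set of all indices.

Suppose that $1\le m\le j+1$ and $k\notin A_{m-1}$. The block $Q=Q_{m-1}(k)$, of size $r=2^{m-1}$, does not meet $A$. So $k\in S_j$ forces
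$$\|\varepsilon_j\|_{\ell^{2p}(Q)}>\tfrac12\tau_jr^{1/(2p)}.$$
This norm is a $1$-Lipschitz function of the noise. By (12), its mean is at most $\frac14\tau_jr^{1/(2p)}$. Gaussian concentration and Cauchy–Schwarz give

$$\mathbb E\big(|\varepsilon_{jk}|^p\mathbf 1_{k\in S_j}\big)\le Cq_m,\qquad q_m=\exp\big(-\tau_j^2\,2^{(m-1)/p}/64\big).$$

We sum over the sets $A_m\setminus A_{m-1}$ and use $q_{j+1}\le C2^{-jp}$. This gives

$$\mathbb E\sum_{k\in S_j}\mu_{jk}|\varepsilon_{jk}|^p\le C\mu_j(A)+C\sum_{m=1}^jq_m\,\mu_j(A_m)+C2^{-jp}.\tag{14}$$

We now use $(\mathcal D_d)$, with $D=C_ge^{d(j)}$. The number $\mu_{jk}$ is at most $2LD^L$ times the mass of the $k$-th dyadic cell of level $j$. A dyadic interval of level $j-m$ has at most $(2D)^m$ times the mass of any of its cells. Hence
$$\mu_j(A_m)\le2L(2D)^{m+L}\mu_j(A).$$
By (12) and $d\ge1$,

$$q_m(2D)^{m+L}\le(2C_g)^{m+L}\exp\big(-\kappa2^{(m-1)/p}/128\big),$$

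which is summable in $m$. Since $\tau_j/2\ge1$, we also have $\mu_j(A)\le C\min(T_j,1)^p$.

Together with (13) and (14), this gives $e_j\le C\min(T_j,\tau_j)+C2^{-j}$. Lemma 3.1, with $a=0$ and $\lambda_j=\tau_j$, concludes the proof, because $d(J)\le2d(\ln n)$. $\square$

### 5.3 Proof of Theorem 5.2

#### 5.3.1 Choice of the functions

We may assume that the upper limit is finite for $g\equiv1$, since otherwise this profile proves the theorem. We use Section 3.2 with $\sigma=0$ and

$$\lambda_i^2=2^{-i}d(\ln n_i),\qquad \eta_i=4^{-i},\qquad \omega_i=e^{-d(j_i)}.$$

For fixed $i$, (4) shows that $h_i^p\eta_i$ is of order $n_i^{-\alpha p/2}d(\ln n_i)^{\alpha p/2}$. So we can choose the $n_i$ so that the triples are admissible, the levels increase strictly, and (11) holds with $b=1$.

Apply Lemma 3.2 with $F_*=0$. Property 1 gives $\overline M_i\le C/i$. For large $i$, property 3 then provides $\xi^i$ such that $\Psi_i(\xi^i)\ge1/4$. We set $\xi^i=0$ for the other $i$, and let $g$ be the profile defined by (6).

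#### 5.3.2 Condition $(\mathcal D_d)$

Let $I$ be a dyadic interval of length $2^{-j}$. Call a light interval *short* if its length is at most $|I|/2$. Let $x$ be the measure of the part of $I$ covered by short light intervals.

Each light interval is followed on its right by a gap of the same length, which contains no light point in its interior. Among the short light intervals that meet $I$, all but the rightmost have their gap inside $I$. Thus $x\le|I|/2+(|I|-x)$, that is, $x\le3|I|/4$.

A light interval that is not short has a level $j_i\le j+\log_2(4L)$. By subadditivity, $\omega_i\ge ce^{-d(j)}$. It follows that

$$c\,e^{-d(j)}|I|\le w(I)\le2|I|,$$

which implies $(\mathcal D_d)$.

#### 5.3.3 Conclusion

By (3), $H_{\xi^i}$ belongs to $\mathcal B^s_\vartheta(g,R_i)$, where $R_i=\max\big((2\omega_i)^{1/\vartheta},n_i^{-1/2}\big)$. Both $d(j_i)$ and $\ln n_i$ are at least $c\,d(\ln n_i)$. Hence $R_i\le Ce^{-c\,d(\ln n_i)}$, and in particular $R_i\le1$ for large $i$. By property 2 and (11), for some $c'>0$,

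$$\frac{\mathcal R_{n_i}(g,H_{\xi^i})}{\ell_{n_i}\,\rho_{n_i}(R_i)^p}\ge c\,i\,e^{-\lambda_i^2}R_i^{-(1-\alpha)p}\ge c\,i\exp\big((c'-2^{-i})\,d(\ln n_i)\big)\longrightarrow\infty .\qquad\square$$

## 6 Statistical applications and example

### 6.1 When the logarithm can be removed

Call a family of profiles *free* if there is one warped procedure whose maxiset for the rate $n^{-sp/(2s+1)}$ contains $\mathcal B^s_p(g)$, for all $s>0$ and all $g$ in the family.

**Corollary 6.1.**

1. *The doubling profiles form a free family. In particular, so do the Muckenhoupt profiles.*
2. *The profiles satisfying $(\mathcal I_\gamma)$ form a free family if and only if $\gamma\ge p$.*
3. *The bounded profiles satisfying $(\mathcal I_\gamma)$ form a free family if and only if $\gamma\ge p/2$.*

*Proof.* The first assertion is Theorem 5.1 with $d\equiv1$. Sufficiency in the other two is Theorem 4.1, with $b=1/2$ and $b=1$ respectively. For necessity, apply Theorem 4.2 with $\ell_n=1$ and a value $b\in(1/2,1]$ such that $\gamma b<p/2$, taking $b=1$ in the third assertion. $\square$

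For quadratic risk and bounded profiles, the borderline condition is Szegő's condition $\int\ln w>-\infty$.

At the other extreme, Theorem 4.1 with $\gamma=0$ shows that hard thresholding attains $(\ln n/n)^{sp/(2s+1)}$ for every profile. Now take $\gamma=\sigma=0$ and $\vartheta=\infty$ in Theorem 4.2. No warped procedure with this property can improve the order of the logarithm, even on the Hölder body $\mathcal B^s_\infty$ in homogeneous noise.

### 6.2 Scope of the lower bounds

The price disappears if the rule is allowed to use $w$.

**Proposition 6.1.** *Take $\gamma=p/2$ in (7), and replace the uniform average defining $\hat\pi_j$ by the average with weights $\mu_{jk}/\sum_l\mu_{jl}$. For every profile, the resulting estimator has risk at most $C\rho_n(R)^p$ on $\mathcal B^s_\vartheta(g,R)$.*

*Proof.* We follow Section 4.2. By (2), Hoeffding's inequality gives the same bound for $\mathbb P(\Omega_j^c)$. In Section 4.2.2, we get $\mu_i(A)\ge\pi_i/2$ directly, without $(\mathcal I_\gamma)$. In Section 4.2.3, we get $\mu_j(A')\le C\pi_j$, which is the required bound with $b=1$. For these values, $\nu\le0$. $\square$

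The price also disappears on the smaller spaces defined by first-order differences. For these, Chesneau's Proposition 7.2 can be improved in both directions at once.

**Proposition 6.2.** *Let $g$ be any profile and $0<s\le1$. Suppose that $F$ is integrable and that, for all $t$,*
$$\int|F(u+t)-F(u)|^p\,w(u)\,du\le R^p|t|^{sp},$$
*the integral being over $u$ such that $u,u+t\in[0,1]$. Then $\tilde F^d$, with $d\equiv1$, has risk at most $C\rho_n(R)^p$.*

*Proof.* The wavelets have mean zero. For $u\in I_{jk}$ and $0\le k+l<2^j$, it follows that

$$|2^{j/2}\beta_{j,k+l}|\le C2^j\int_{|t-l2^{-j}|\le2L2^{-j},\ u+t\in[0,1]}|F(u+t)-F(u)|\,dt .$$

Bounded overlap and Minkowski's inequality give
$$\sum_k\mu_{jk}|\theta_{j,k+l}|^p\le C(1+|l|)^{sp}\,T_j^p.$$
In particular $F\in\mathcal B^s_p(g,CR)$, and $\mu_j(A_m)\le C2^{m(1+sp)}\min(T_j,1)^p$. Inequalities (13) and (14) hold for every profile. They again give $e_j\le C\min(T_j,1)+C2^{-j}$, and Lemma 3.1 applies. $\square$

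We do not settle the corresponding question for differences of higher order.

### 6.3 Example

Take $p=\vartheta=2$ and $g_\sigma(x)\propto x^{-\sigma/2}$, with $0\le\sigma<1$. Hard thresholding gives the rate $(\ln n/n)^{2s/(2s+1)}$ on the balls of $\mathcal B^s_2(g_\sigma)$. The procedure $\hat F^\gamma$ gives

$$n^{-\frac{2s}{2s+1}}\,(\ln n)^{\frac{2s}{2s+1}\left(1-\frac{\gamma}{1+\sigma}\right)_+}.$$

For $\gamma\ge1+\sigma$, there is no logarithm. For $\gamma<1+\sigma$, this order is the best possible among warped procedures that attain the right power of $n$, for every smoothness, on all bounded profiles with $\int g^{-2}|\ln g|^\gamma<\infty$.
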